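# Guaranteed coverage for the Monte Carlo replica method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bands of the Monte Carlo replica method carry no guarantee once the theory is non-linear. We show that, for Gaussian data, a short sequence of *replicas of replicas* yields confidence intervals with at least their nominal coverage for every theory, every observable and every fitting algorithm. No asymptotics or regularity conditions are needed. For linear theories, $J$ replicas recover the usual $\Delta\chi^2$ interval with efficiency $1-2^{-J}$. For a theory of effective dimension $\omega^2$ and curvature $\kappa$ near the truth, the further loss of sensitivity is at most of order $\min(J\kappa\omega^2,\omega)$. In the worst case, every valid method loses order $\min(\kappa\omega^2,\omega)$. The same pseudodata give a joint statistic which is exactly $\chi^2$-distributed in every theory. Finally, we prove that the ordinary replica ensemble never underestimates the mean $\Delta\chi^2$ of the truth by more than a factor $1+\sqrt2$, and that this constant is sharp.

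**Keywords:** Confidence Intervals, Global Fits, Parton Distributions, SMEFT

## 1 Introduction

An error band is useful only if it contains the true value as often as it claims to. In global fits of parton distribution functions (PDFs) and of Wilson coefficients in the Standard Model Effective Field Theory (SMEFT), bands are often produced by the *Monte Carlo replica method* [1]. One adds simulated noise to the data, refits, and reads the uncertainty from the spread of the results.

For a linear theory this reproduces the Bayesian posterior [2]. Costantini, Madigan, Mantani and Moore [3] derived the replica distribution for non-linear theories, and found that it can be singular, shifted, or much narrower than the posterior. The leading-order discrepancy was later computed in Ref. [4]. These comparisons leave open the question behind them, namely how to obtain bands that can be trusted. Closure tests [5] check coverage for one assumed truth at a time. Switching to another standard method does not settle the matter either. Wilks' theorem fails for quadratic SMEFT predictions [6], and in Sect. 2.6 we give a quadratic theory in which the replica, flat-prior Bayesian and $\Delta\chi^2$ intervals all miss the truth with probability tending to one.

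Methods with finite-sample guarantees exist, each at a price. The Neyman construction [7] requires new simulated fits at every point of parameter space. Hartley's exact score region [8] contains every stationary point of the $\chi^2$, however poor the fit. Universal inference [9] applies to any model, but it is conservative even for linear Gaussian models [10, 11]. With $p$ nuisance parameters, its split test needs a signal of order $\sqrt p$ standard deviations. Closest in aim to the present work are the tests of Andrews and Mikusheva [12], which require a computed bound on the curvature, and two-step projection methods [13], which require derivatives and spend part of the error probability on a preliminary region.

This work gives two answers. Firstly, we construct from $J$ replicas a significance $T$ which is valid for any hypothesis in any theory. If the hypothesis is false by $D$ standard deviations and the replicas minimise the $\chi^2$, then

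$$T\ \ge\ \sqrt{1-2^{-J}}\,D+G-\mathcal E,\qquad G\sim\mathcal N(0,1),\qquad \mathbb E\,\mathcal E\le C\min\{\omega,\ \kappa(J\omega^2+D^2)\}. \tag{1.1}$$

Here $\omega^2$ is an effective dimension, at most of the order of the number of parameters for a quadratic theory, and $\kappa$ is the curvature near the truth. The construction uses neither quantity, and it uses no derivatives. No valid test is more powerful than one based on $D+G$, and we show that the deficit cannot be improved in general, apart from the factor $J$. Secondly, we determine the largest factor by which the *unmodified* replica method can underestimate a $\Delta\chi^2$ tolerance.

Some ingredients are borrowed. Splitting a Gaussian vector by adding and subtracting noise is known as data fission [14, 15]. Testing fresh data along directions learned from earlier data is the idea behind online one-step estimators [16]. The statistic studied in Sect. 2.5 is the bootstrap likelihood ratio, analysed for regular models in Ref. [17]. To our knowledge, the direction field of Sect. 2.2, the bound (1.1), the exact joint statistic and the constant $1+\sqrt2$ are new.

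Sect. 2 contains the constructions, their analysis and three toy examples. Sect. 3 discusses SMEFT and PDF fits, and Sect. 4 concludes. Three technical arguments are deferred to appendices.

## 2 The mathematics of replica confidence levels

The message of this section is that non-linearity need never cost coverage. It costs only sensitivity, by an amount that we can quantify. A reader interested mainly in the results may consult the summaries that close Sects. 2.2–2.5.

### 2.1 Ordinary vs iterated replicas

We assume Gaussian data with known covariance, and choose units in which the covariance is the identity:

$$d_0\sim\mathcal N(\mu,I),\qquad \mu=t(c^*)\in\mathbb R^{N_{\rm dat}},\qquad \chi^2_d(x)=|d-x|^2 .$$

The theory $t$ is an arbitrary map, and $M$ denotes the closure of its set of predictions. We write $\Phi$ for the standard normal distribution function and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $C$ denotes universal constants. All algorithms and selections of nearest points are taken to be measurable.

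**Hypotheses and intervals.** A *hypothesis* is a non-empty closed set $H\subsetneq M$. For an observable $g(c)$, let $H_\gamma$ be the closure of $\{t(c):g(c)\le\gamma\}$. Suppose that a test rejects true hypotheses with probability at most $\alpha$. Then $\inf\{\gamma:H_\gamma\text{ is not rejected}\}$ is a lower limit on $g(c^*)$ with coverage at least $1-\alpha$. (An empty $H_\gamma$ counts as rejected, and $H_\gamma=M$ as not rejected.) Upper limits follow from $-g$, and two-sided intervals from one limit of each kind at level $\alpha/2$.

**Iterated replicas.** The ordinary method fits many independent copies of $d_0+\eta$, with $\eta\sim\mathcal N(0,I)$. We instead draw independent $\eta_j\sim\mathcal N(0,2^{j-1}I)$ and set

$$d_j=d_{j-1}+\eta_j,\qquad b_j=d_{j-1}-\eta_j,\qquad j=1,\dots,J. \tag{2.1}$$

Thus $d_1$ is ordinary pseudodata, $d_2$ is pseudodata generated from $d_1$, and so on. Each $b_j$ is the mirror image of $d_j$. By induction, $d_j$ and $b_j$ are independent, and each has distribution $\mathcal N(\mu,2^jI)$.

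Let $\mathcal F_j$ denote the information in $d_j,\eta_{j+1},\dots,\eta_J$ and the random seeds of the fitting algorithm. It determines $d_l$ and $b_l$ for all $l>j$, and $b_j$ is independent of it. The $j$th replica may be produced by any algorithm which uses only $\mathcal F_j$.

Put $v=1-2^{-J}$. If each $w_j$ is a unit vector determined by $\mathcal F_j$, then

$$\frac1{\sqrt v}\sum_{j=1}^J2^{-j}\langle b_j-\mu,w_j\rangle\sim\mathcal N(0,1). \tag{2.2}$$

Indeed, given $\mathcal F_j$, the $j$th term of the sum is $\mathcal N(0,2^{-j})$, while the terms of larger index are already determined. The terms are therefore independent Gaussians.

### 2.2 Calculation of the replica significance

Eq. (2.2) gives an exact test of a single prediction. A hypothesis contains many predictions, so we need directions which work against all of them at once.

**The direction field of a replica.** Let $x\in M\setminus H$, and let $\hat h$ be a nearest point of $H$ to $x$. Put $a=|x-\hat h|$ and $e=(x-\hat h)/a$. Define

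$$R=\sup\{r>0:\operatorname{dist}(\hat h+re,H)=r\}\in[a,\infty].$$

This is how far one can move from $\hat h$ along $e$ with $\hat h$ remaining a best fit in $H$. In the language of Ref. [3], it is the extent of the set $\Lambda$ in that direction. Expanding the squared distance shows that

$$R\ge r\iff 2r\langle e,h-\hat h\rangle\le|h-\hat h|^2\quad\text{for all }h\in H. \tag{2.3}$$

For finite $R$, put $o=\hat h+Re$ and

$$u(h)=\frac{o-h}{|o-h|},\qquad h\in H.$$

For $R=\infty$, put $u(h)=e$.

The property of $u=u(h)$ that we need is the following. For all $h\in H$ and $0\le\theta\le a$,

$$\langle\hat h+\theta e-h,\,u\rangle\ \ge\ \theta+\frac{R-\theta}{2}\,|u-e|^2 . \tag{2.4}$$

For finite $R$, the left-hand side equals $|o-h|-(R-\theta)\langle e,u\rangle$, and the claim follows from $|o-h|\ge R$. For $R=\infty$, the last term is read as zero and the claim follows from Eq. (2.3).

**The significance.** Fit each $d_j$ under the alternative, obtaining a prediction $x_j\in M\setminus H$. Let $\hat h_j,e_j,R_j,u_j$ be the associated objects. Define

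$$Z(h)=\frac1{\sqrt v}\sum_{j=1}^J2^{-j}\langle b_j-h,u_j(h)\rangle,\qquad T=\inf_{h\in H}Z(h). \tag{2.5}$$

If $\mu\in H$, then $T\le Z(\mu)$, and Eq. (2.2) applies to $Z(\mu)$ with $w_j=u_j(\mu)$.

**Summary.** We have proved the following.

> **Theorem 1 (coverage).** For every theory, hypothesis, fitting algorithm and $J\ge1$, if $\mu\in H$ then $Z(\mu)$ is exactly standard normal, and $\mathbb P(T>z_\alpha)\le\alpha$. Rejecting when $T>z_\alpha$ therefore gives confidence limits with at least their nominal coverage for every observable.

### 2.3 Calculation of the power

We now take $\mu\in M\setminus H$. Let $h^*$ be a nearest point of $H$ to $\mu$, and put $D=|\mu-h^*|$. Any level-$\alpha$ test of $H$ is also a level-$\alpha$ test of the single point $h^*$. By the Neyman–Pearson lemma, its power is at most

$$\Phi(D-z_\alpha). \tag{2.6}$$

We shall compare $T$ with this bound.

**Effective dimension.** Call a difference of two points of $M$ a *chord*. Define

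$$S(y)=\sup_w\frac{\langle y,w\rangle}{|w|},\qquad \omega^2=\mathbb E\,S(\xi)^2,\qquad \xi\sim\mathcal N(0,I),$$

where $w$ runs over the non-zero linear combinations of two chords. Then $S$ is a seminorm with $S(y)\le|y|$, and $1\le\omega^2\le N_{\rm dat}$. For a linear theory of rank $p$ we have $\omega^2=p$. For a polynomial theory of degree $k$ in $p$ parameters, App. A shows that

$$\omega^2\le Cp\log(k+1), \tag{2.7}$$

whatever the number of datapoints or the nature of the singularities.

**Curvature.** Let $U$ be the open ball of radius $1/\kappa$ about $\mu$. Suppose that $M\cap U$ is a $C^1$ submanifold, and that $H\cap U$ is a region in it bounded by a $C^1$ hypersurface $\Gamma$. Let $P_y$ project onto the tangent space of $M$ at $y$, and let $n_y$ be the outward unit normal to $\Gamma$ within $M$. We say that the *curvature is at most $\kappa$ near $\mu$* if

$$\begin{aligned}
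|(I-P_y)(x-y)|&\le\tfrac\kappa2|x-y|^2 &&(y\in M\cap U,\ x\in M),\\
\langle n_y,h-y\rangle&\le\tfrac\kappa2|h-y|^2 &&(y\in\Gamma,\ h\in H),\\
|n_y-n_{y'}|&\le\kappa|y-y'| &&(y,y'\in\Gamma).
\end{aligned} \tag{2.8}$$

The condition is local, because the first two inequalities are automatic at separations above $2/\kappa$. Shrinking the experimental errors by some factor shrinks $\kappa$ by the same factor and leaves $\omega$ unchanged. If no such $\kappa$ exists, we put $\kappa=\infty$.

**One replica in an arbitrary theory.** Drop the index $j$, and write

$$\rho=|x-\mu|,\qquad s=S(b-\mu).$$

The vectors $e$, $u$ and $u-e$ all lie in the span of the chords $x-\hat h$ and $\hat h-h$. Eq. (2.4) with $\theta=a$ gives $\langle x-h,u\rangle\ge a$, and hence $\langle b-h,u\rangle\ge a-\rho-s$. Since $a\ge D-\rho$ and $\langle b-\mu,e\rangle\le s$, we obtain

$$\langle b-h,u(h)\rangle\ge D+\langle b-\mu,e\rangle-2(\rho+s)\qquad\text{for all }h\in H. \tag{2.9}$$

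**One replica under bounded curvature.** Put $\Omega=\rho+s+D$. We claim that

$$\langle b-h,u(h)\rangle\ge D+\langle b-\mu,e\rangle-16\kappa\Omega^2\qquad\text{for all }h\in H. \tag{2.10}$$

If $\kappa\Omega\ge1/2$, this follows from Eq. (2.9). We therefore assume that $\kappa\Omega<1/2$. From $a\le\rho+D$ we get

$$a\le\Omega,\qquad|\hat h-\mu|\le2\Omega,\qquad|\hat h-h^*|\le2\Omega,\qquad S(b-\hat h)\le2\Omega .$$

In particular, $\hat h$ and $h^*$ lie in $U$.

Put $\nu=(I-P_{\hat h})e$. By Eq. (2.8), $|\nu|\le\kappa a/2<1$. If $\hat h$ were interior to $H$ in $M$, then $e$ would be normal to $M$, giving $|\nu|=1$. Hence $\hat h\in\Gamma$. The first-order conditions for a nearest point then give $e=\beta n_{\hat h}+\nu$, with $\beta\ge0$ and $\beta^2+|\nu|^2=1$. Using Eq. (2.8) again,

$$|e-n_{\hat h}|\le\sqrt2\,|\nu|\le\kappa a,\qquad\langle e,h-\hat h\rangle\le\kappa|h-\hat h|^2\quad(h\in H). \tag{2.11}$$

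By Eq. (2.3), $R\ge1/(2\kappa)$. Now Eq. (2.4) with $\theta=0$ yields

$$\begin{aligned}
\langle b-h,u\rangle&\ge\langle b-\hat h,e\rangle-S(b-\hat h)|u-e|+\tfrac R2|u-e|^2\\
&\ge\langle b-\hat h,e\rangle-\frac{S(b-\hat h)^2}{2R}\ \ge\ \langle b-\hat h,e\rangle-4\kappa\Omega^2 .
\end{aligned} \tag{2.12}$$

The argument for Eq. (2.11) applies equally with $\mu,h^*,D$ in place of $x,\hat h,a$. Writing $e^*=(\mu-h^*)/D$, we therefore have

$$|e-e^*|\le\kappa a+\kappa|\hat h-h^*|+\kappa D\le4\kappa\Omega,\qquad\langle e^*,\hat h-h^*\rangle\le4\kappa\Omega^2 .$$

It follows that

$$\langle\mu-\hat h,e\rangle=D-\langle e^*,\hat h-h^*\rangle+\langle\mu-\hat h,e-e^*\rangle\ge D-12\kappa\Omega^2 .$$

Together with Eq. (2.12), this proves Eq. (2.10).

**Summing over replicas.** Eqs. (2.9) and (2.10) give $T\ge\sqrt v\,D+G-\mathcal E$, where

$$\begin{aligned}
G&=\frac1{\sqrt v}\sum_j2^{-j}\langle b_j-\mu,e_j\rangle,\\
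\mathcal E&=\frac1{\sqrt v}\sum_j2^{-j}\min\big\{2(\rho_j+s_j),\ 16\kappa(\rho_j+s_j+D)^2\big\}.
\end{aligned} \tag{2.13}$$

By Eq. (2.2), $G$ is exactly standard normal. So far the fitting algorithm is arbitrary.

Now suppose that each $x_j$ minimises $\chi^2_{d_j}$ over $M\setminus H$ to within one unit. Comparison with $\mu$ gives $\rho_j^2\le2\rho_jS(d_j-\mu)+1$, so $\rho_j\le2S(d_j-\mu)+1$. Both $S(d_j-\mu)$ and $s_j$ have mean square $2^j\omega^2$. Hence

$$\mathbb E(\rho_j+s_j)^2\le16\cdot2^j\omega^2 .$$

The mean of the $j$th term in the sum defining $\mathcal E$ is thus bounded both by $8\cdot2^{-j/2}\omega$ and by $32\kappa(16\omega^2+2^{-j}D^2)$. We sum over $j$ and use $v\ge1/2$.

**Summary.** We have proved the following.

> **Theorem 2 (power).** Let $\mu\in M\setminus H$. For any fitting algorithm,
> $$T\ge\sqrt{1-2^{-J}}\,D+G-\mathcal E,$$
> with $G\sim\mathcal N(0,1)$ and $\mathcal E$ given by Eq. (2.13). If the replicas minimise the $\chi^2$ over $M\setminus H$ to within one unit, and the curvature is at most $\kappa\in[0,\infty]$ near $\mu$, then
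> $$\mathbb E\,\mathcal E\le C\min\{\omega,\ \kappa(J\omega^2+D^2)\}.$$

By Markov's inequality, the power is at least $\Phi(\sqrt vD-z_\alpha-\varepsilon)-\mathbb E\,\mathcal E/\varepsilon$ for every $\varepsilon>0$. For minimising replicas, this has two consequences.

- Let $D$ be bounded and $\kappa\omega^2\to0$, and let $J\to\infty$ slowly enough that $J\kappa\omega^2\to0$. Then the power approaches the Neyman–Pearson bound (2.6).
- In every theory, any prescribed power below one is reached once $D\ge K\big(1+\min\{J\kappa\omega^2,\omega\}\big)$, where $K$ depends only on that power and on $\alpha$. To see this, use the first bound on $\mathbb E\,\mathcal E$ when $D$ exceeds a suitable multiple of $\omega$, and the second otherwise.

The next result, proved in App. B, shows that the condition $\kappa\omega^2\to0$ cannot be relaxed in general. It also shows that the second rate is optimal for fixed $J$.

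> **Theorem 3 (optimality).** There is a universal $c>0$ with the following property. Let $\varepsilon>0$, let $p$ be sufficiently large in terms of $\varepsilon$, and let $\kappa>0$. There are a theory with $\omega^2=p$ and a hypothesis of curvature at most $\kappa$ near every point, such that every level-$\alpha$ test has power at most $\alpha+\varepsilon$ at some $\mu$ with $D\ge c\min\{\kappa\omega^2,\omega\}$.

### 2.4 Calculation of an exact joint region

The same pseudodata give a joint region for all the parameters. Here the $x_j\in M$ are unconstrained fits to $d_j$.

Fix an integer $1\le q\le N_{\rm dat}$, normally the number of parameters. For each $h\in M$, fix a $q$-dimensional subspace $V(h)$, normally the tangent space where it exists. Let $u_j$ be the unit vector from $h$ towards $x_j$, or a fixed unit vector of $V(h)$ if $x_j=h$. Let $P_j$ project onto the span of $u_j$ and a $(q-1)$-dimensional subspace of $V(h)\cap u_j^\perp$. Define

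$$X_J=2^{-J}|P_{V(h)}(d_J-h)|,\qquad X_{j-1}=\big|X_ju_j+2^{-j}P_j(b_j-h)\big|. \tag{2.14}$$

**Distribution at the truth.** Take $h=\mu$. Then $X_J^2\sim2^{-J}\chi^2_q$. Given $\mathcal F_j$, the vector defining $X_{j-1}$ is Gaussian in a $q$-dimensional space, with covariance $2^{-j}I$ and mean of length $X_j$. By rotational invariance, $X_J,\dots,X_0$ has the same distribution as the successive lengths of a Gaussian random walk in $\mathbb R^q$. The total variance per coordinate is $2^{-J}+\sum_j2^{-j}=1$.

**Linear theories.** Let $M$ be affine of dimension $q$, with tangent projector $P$, and use least-squares fits. Then $P_j=P$ and $x_j-h=P(d_j-h)$. Since $d_j+b_j=2d_{j-1}$, downward induction gives $X_ju_j=2^{-j}P(d_j-h)$ for $j\ge1$. Hence $X_0=|P(d_0-h)|$.

**Size.** For $h\ne x_1$, taking the component along $u_1$ in the last step gives

$$2X_0\ge\langle b_1-h,u_1\rangle\ge|x_1-h|-\rho_1-s_1 .$$

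The outer inequality is trivial for $h=x_1$.

**Summary.** We have proved the following.

> **Theorem 4 (an exact Wilks theorem).** For every theory, fitting algorithm and $J\ge1$, the statistic $X_0(\mu)^2$ has exactly the $\chi^2_q$ distribution. For a linear theory of rank $q$ with the choices above, $X_0(h)^2=\chi^2_{d_0}(h)-\min_M\chi^2_{d_0}$ identically. In every theory, all $h\in M$ satisfy
> $$|h-\mu|\le2X_0(h)+2\rho_1+s_1 .$$

For least-squares fits, the resulting region therefore has exact coverage and expected diameter at most $C_\alpha(\sqrt q+\omega)$, with $C_\alpha$ depending only on the level.

### 2.5 The tolerance implied by ordinary replicas

We now return to the unmodified method, with exact $\chi^2$ minimisation. Let $\hat x$ be the best fit to $d_0$. Consider the two quantities

$$\Delta=\chi^2_{d_0}(\mu)-\chi^2_{d_0}(\hat x),\qquad\bar\Delta=\frac1n\sum_{i=1}^n\Big[\chi^2_{d_0+\epsilon_i}(\hat x)-\min_M\chi^2_{d_0+\epsilon_i}\Big].$$

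The first is the unknown tolerance needed to reach the truth. The second is its replica estimate, in which $\hat x$ plays the role of the truth.

We take the $\epsilon_i\sim\mathcal N(0,I)$ to be independent of the data and to sum to zero, as they do when drawn in pairs $\pm\epsilon$. The argument also applies to $\mathbb E[\bar\Delta\mid d_0]$, which is the large-$n$ limit for independent replicas.

**Reduction to one function.** For $\theta>0$ put

$$\psi_\theta(y)=\sup_{w\in M-\mu}\Big(\langle w,y\rangle-\tfrac\theta2|w|^2\Big),$$

and write $\psi=\psi_1$ and $\xi=d_0-\mu$. Expanding the squares and using $\sum_i\epsilon_i=0$ gives

$$\Delta=2\psi(\xi),\qquad\bar\Delta=\frac2n\sum_i\psi(\xi+\epsilon_i)-2\psi(\xi). \tag{2.15}$$

**An exponential inequality.** We use Maurey's inequality [18]. It states that if $Y\sim\mathcal N(0,\sigma^2I)$ and $f_1(y)+f_2(y')\le|y-y'|^2/(4\sigma^2)$ for all $y,y'$, then

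$$\mathbb Ee^{f_1(Y)}\ \mathbb Ee^{f_2(Y)}\le1 .$$

Put $r=1/\sqrt2$. The standard Gaussian vectors $\xi$ and $r(\xi+\epsilon_i)$ have correlation $r$. They are therefore distributed jointly as $W+Y$ and $W+Y'$, where $W\sim\mathcal N(0,rI)$ and $Y,Y'\sim\mathcal N(0,(1-r)I)$ are independent. For any $W,y,y'$,

$$\psi_1(W+y)-\psi_r(W+y')\le\sup_w\Big(\langle w,y-y'\rangle-\tfrac{1-r}2|w|^2\Big)\le\frac{|y-y'|^2}{2(1-r)} .$$

We apply Maurey's inequality conditionally on $W$, with $f_1=\frac12\psi_1(W+\cdot)$ and $f_2=-\frac12\psi_r(W+\cdot)$. Since $\psi_r(ry)=r\psi(y)$, this gives

$$\mathbb E\exp\tfrac12\big[\psi(\xi)-r\psi(\xi+\epsilon_i)\big]\le1 .$$

By convexity, the exponent may be averaged over $i$. Eq. (2.15) then gives

$$\mathbb E\exp\left(\frac{\Delta-(1+\sqrt2)\bar\Delta}{8+4\sqrt2}\right)\le1 . \tag{2.16}$$

**Convex theories.** If $M$ is convex, then $(M-\mu)/\sqrt2\subset M-\mu$, so $\psi(\sqrt2y)\le2\psi(y)$. By Eq. (2.15), $\mathbb E\bar\Delta\le\mathbb E\Delta$, with equality for linear theories.

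**Summary.** Applying the inequalities of Jensen and Markov to Eq. (2.16) gives the following. Sharpness is shown in Example 3.

> **Theorem 5 (the universal tolerance).** In every theory, $\mathbb E\Delta\le(1+\sqrt2)\,\mathbb E\bar\Delta$, and the region
> $$\chi^2_{d_0}(t(c))-\chi^2_{d_0}(\hat x)\le(1+\sqrt2)\,\bar\Delta+(8+4\sqrt2)\log(1/\alpha)$$
> contains $c^*$ with probability at least $1-\alpha$. The factor $1+\sqrt2$ cannot be lowered, whatever additive constant is allowed. For convex theories, one also has $\mathbb E\bar\Delta\le\mathbb E\Delta$.

### 2.6 Toy examples: linear, quadratic and circular theories

**Example 1 - Linear theory.** Let $M$ be affine of dimension $p$, and let $H$ be a half-space in $M$ with outward normal $e$. Every replica has $e_j=e$ and $R_j=\infty$. For $h$ on the boundary of $H$, put $\ell=\langle d_0-h,e\rangle$. This is the signed square root of the profile $\Delta\chi^2$. Since $\sum_j2^{-j}b_j=d_0-2^{-J}d_J$, we find

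$$T=\sqrt{1-2^{-J}}\;\ell+2^{-J/2}\zeta,$$

where $\zeta$ is standard normal and independent of the data. Seven replicas therefore give more than 99% efficiency, for any $p$.

The remaining loss can also be removed. Add to the sum in Eq. (2.5) the term $2^{-J}\langle d_J-h,u(h)\rangle$, with $u$ built from a fixed point of $M\setminus H$, and omit the factor $1/\sqrt v$. Theorem 1 is unaffected, and $T=\ell$ identically in the linear case.

For comparison, the split test of Ref. [9] uses $\min_H\chi^2_{b_1}-\chi^2_{b_1}(x_1)$, with $x_1$ the least-squares fit to $d_1$. The nuisance directions contribute $-4\chi^2_{p-1}$ to this statistic, so the test needs $D$ of order $\sqrt p$.

**Example 2 - Quadratic theory.** Take

$$t(c)=\Big(c_0+m^{-1/2}\sum_{l=1}^mc_l^2,\ c_1^2,\ \dots,\ c_m^2\Big),\qquad c^*=0 .$$

The best fit to a vector $y$ has $c_0=y_0-m^{-1/2}\sum_{l\ge1}\max(y_l,0)$. Three standard methods now fail as $m\to\infty$.

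- For ordinary pseudodata, $y\sim\mathcal N(0,2I)$, so $c_0$ has mean $-\sqrt{m/\pi}$ and variance at most 4. The fraction of replicas with $c_0\ge0$ tends to zero in probability, and every fixed percentile band misses the truth.
- Under a flat prior, a posterior draw of $c_0$ is a centred Gaussian of variance 2 minus $m^{-1/2}\sum_lc_l^2$. Here we include the randomness of the data. The $c_l^2$ are independent and identically distributed, with positive mean and finite variance, so the same conclusion holds.
- The set $M$ is convex, and $c_0$ is a linear function on it with gradient of length $\sqrt2$. The profile $\Delta\chi^2$ at $c_0=0$ is therefore at least half the squared best-fit value of $c_0$. This diverges in probability.

The intervals of Theorem 1 cover the truth for every $m$.

**Example 3 - Circular theory.** Take the theory $t(c)=t_0(\cos c,\sin c)$ of Ref. [3], with $t_0$ small. Uniformly in $y$,

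$$\psi(y)=t_0|y|-\langle\mu,y\rangle+O(t_0^2).$$

Hence $\mathbb E\psi(\sqrt2\xi)/\mathbb E\psi(\xi)\to\sqrt2$ as $t_0\to0$. By Eq. (2.15), $\mathbb E\Delta/\mathbb E\bar\Delta\to1+\sqrt2$.

Given $K<1+\sqrt2$, fix $t_0$ so that $\mathbb E\Delta>K\,\mathbb E\bar\Delta$, and take $m$ independent copies of the theory. Both $\Delta/m$ and $\bar\Delta/m$ converge in probability to their single-copy means. Thus $\mathbb P(\Delta\le K\bar\Delta+B)\to0$ for every constant $B$. This completes the proof of Theorem 5.

## 3 Applications in high energy physics

We describe what the theorems imply for the two settings of Ref. [3]. We have not performed numerical fits.

### 3.1 SMEFT fits

Dimension-six predictions are quadratic in the $N_{\rm op}$ Wilson coefficients, so Eq. (2.7) gives $\omega^2\le CN_{\rm op}$. Ref. [3] showed that points where the Jacobian loses rank can produce delta functions in the replica distribution. Theorems 1 and 4 hold at these points too, and also in the presence of several minima or of flat directions.

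The guarantee does not come from making the intervals uninformative. By Theorem 2, a hypothesis lying a large multiple of $\sqrt{N_{\rm op}}$ standard deviations from the truth is rejected with high probability, whatever the singularities. If the truth lies in a regular region with $J\kappa N_{\rm op}$ small, the same test is close to the optimum (2.6). The analyst does not need to know which situation applies.

### 3.2 PDF fits

The interpolation model of Ref. [3] is linear for deep inelastic data and quadratic for hadronic data. The statements of Sect. 3.1 therefore apply to it, with the observable taken to be the value of a PDF or a predicted cross-section.

The coverage statements of Theorems 1 and 4 also hold for neural networks, random training-validation splits and early stopping. These change only the theory map and the algorithm. Three conditions remain. The truth must belong to the parametrised family, the covariance must be correct and fixed in advance, and the fit to $d_j$ must not use settings tuned on $d_0$. If the family is so flexible that the data do not determine an observable, the interval is correspondingly wide.

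## 4 Conclusions

We have shown that replicas support finite-sample confidence statements in arbitrary non-linear theories. Iterating the generation of pseudodata gives valid limits on any observable, and an exactly $\chi^2$-distributed joint statistic. The loss of sensitivity is controlled by $\min(J\kappa\omega^2,\omega)$, which is optimal apart from the factor $J$. For the ordinary ensemble, the implied mean tolerance can be too small by a factor $1+\sqrt2$, and never by more.

The results have limitations. The optimality in Theorem 3 is in the worst case, and particular theories may admit better tests. The constants in Theorem 2 and the additive constant in Theorem 5 have not been optimised. The infimum in Eq. (2.5) must be found globally or bounded from below, as discussed in App. C, and Theorem 5 requires global minima. A comparison with existing bands in a realistic global fit is the natural next step.

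## A The effective dimension of a polynomial theory

Let $t$ have degree $k\ge1$ in $p$ parameters. Put

$$F(\vartheta)=\lambda_1\big(t(c^{(1)})-t(c^{(2)})\big)+\lambda_2\big(t(c^{(3)})-t(c^{(4)})\big).$$

This is a polynomial of degree at most $k+1$ in the $n=4p+2$ variables $\vartheta$. The unit vectors $F/|F|$ are dense among the directions defining $S$.

Let $\mathcal V$ be the Vapnik–Chervonenkis dimension of the half-spaces $\{y:\langle y,F(\vartheta)\rangle>0\}$. By Warren's bound, in the form given in Ref. [19], any $l\ge n$ polynomials of degree at most $k+1$ in $n$ variables have at most $(8e(k+1)l/n)^n$ sign patterns. Shattering $l$ points requires $2^l$ patterns, so $\mathcal V\le Cp\log(k+1)$.

Haussler's theorem [20] states that a subfamily whose pairwise symmetric differences have probability at least $\varepsilon$ has at most $e(\mathcal V+1)(2e/\varepsilon)^{\mathcal V}$ members. For half-spaces with unit normals $w,w'$, the Gaussian measure of the symmetric difference is the angle between the normals divided by $\pi$. This is at least $|w-w'|/\pi$.

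The directions can therefore be covered by $(C/\varepsilon)^{C\mathcal V}$ balls of radius $\varepsilon\le2$. Dudley's entropy bound [21] gives $\mathbb ES(\xi)\le C\sqrt{\mathcal V}$. Since $S$ is 1-Lipschitz, the Gaussian Poincaré inequality [21] gives $\operatorname{Var}S(\xi)\le1$. This proves Eq. (2.7).

## B Proof of Theorem 3

The construction is of the type used for lower bounds on the estimation of smooth functionals; see Ref. [22], where the corresponding rate for estimation is obtained.

Put $m=p-1$, $\tau^2=1/40$ and $K=\lceil e^{m/20}\rceil$. Draw two lists $A$ and $B$, each of $K$ independent uniform points of $\{\pm\tau\}^m$. By Hoeffding's inequality, two such points differ in fewer than $m/4$ coordinates with probability at most $e^{-m/8}$. So with probability at least $1-8e^{-m/40}$, all $2K$ points are at mutual distance at least $2r$, where $r=\tau\sqrt m/2$.

Let $L_A$ be the density of the mixture $K^{-1}\sum_{y\in A}\mathcal N(y,I)$ relative to $\mathcal N(0,I)$, and define $L_B$ similarly. Each component density has mean square $e^{\tau^2m}$. Averaging over both the lists and $\xi\sim\mathcal N(0,I)$ gives

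$$\mathbb E\big(L_A(\xi)-L_B(\xi)\big)^2\le\frac{2e^{\tau^2m}}K\le2e^{-m/40}.$$

For large $m$ we can thus fix separated lists whose mixtures are within $\varepsilon$ in total variation.

Put $\delta=\min\{\kappa r^2/6,\ r\}$ and

$$f(y)=\delta\sum_{y'\in B}\big(1-|y-y'|^2/r^2\big)_+^3 .$$

The bumps have disjoint interiors, and the Hessian of $f$ has operator norm at most $6\delta/r^2\le\kappa$. Take the theory $t(c_0,y)=(c_0+f(y),y)$ and the hypothesis $c_0\le0$. Then $M=\mathbb R^p$, so $\omega^2=p$, and $H$ is the region below the graph of $f$. The first condition in Eq. (2.8) is trivial, and the second follows from Taylor's theorem. The third holds because normalisation is 1-Lipschitz on vectors of length at least one.

The points $(\delta,y)$ with $y\in B$ lie in $H$. The points $(\delta,y)$ with $y\in A$ lie at distance $\delta$ from $H$, because $f$ vanishes within distance $r$ of $A$ and $\delta\le r$. The two corresponding mixtures of data distributions are within $\varepsilon$ in total variation. A level-$\alpha$ test therefore has average power at most $\alpha+\varepsilon$ over the second set. Since $\delta\ge c\min\{\kappa p,\sqrt p\}$, the theorem follows.

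## C Evaluating the significance with ordinary fits

Theorem 1 holds for any unit vector fields determined by $\mathcal F_j$. Numerical errors in $x_j$, $\hat h_j$ or $R_j$ therefore affect only the power of Eq. (2.5). Coverage is also preserved if $T$ is replaced by a lower bound.

When $\hat h$ and $R$ are exact, one such bound needs only a constrained $\chi^2$ fit to each mirror dataset:

$$\inf_{h\in H}\langle b-h,u(h)\rangle\ \ge\ \min\left\{R,\ \ \langle b-\hat h,e\rangle-\frac{\chi^2_b(\hat h)-\min_H\chi^2_b}{2R}\right\}. \tag{C.1}$$

The second entry is the value for a flat hypothesis, reduced by a curvature penalty that is computed from the data.

For $R=\infty$, Eq. (C.1) follows from Eq. (2.3). For finite $R$, put $\varrho=|o-h|\ge R$ and $Q=\min_H\chi^2_b-|o-b|^2$. The cosine rule gives

$$\langle b-h,u(h)\rangle\ge\frac\varrho2+\frac Q{2\varrho}.$$

If $Q>R^2$, the right-hand side is at least $\sqrt Q>R$. Otherwise it is smallest at $\varrho=R$, where it equals the second entry in Eq. (C.1). This shortcut can be conservative when $R$ is small; Theorem 2 refers to the infimum itself.
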